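# The coupled loads of random wireless networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider infinite cellular networks in which a base station (BS) interferes only while it has traffic to serve. The standard model for the loads is then an infinite system of fixed point equations, whose uniqueness was an open question even for Poisson networks. For Shannon-type data rates, a path-loss exponent above 2 and positive thermal noise, we prove uniqueness in *every* stationary planar network of finite intensity, at *every* traffic level. Shadowing and unequal powers are allowed under a moment condition. The statement fails in three dimensions, and it fails without noise. Under the same assumptions, the solution is the exact long-run activity of the coupled queues, from any initial state, in the limit where interference is averaged over many circuits. We give two more results for Poisson networks with power-law path-loss and uniform traffic. On the plane without noise, there is exactly one nonzero solution. On the line with noise, the long-run activities of the coupled processor sharing queues do not depend on the initial state, except possibly at countably many traffic levels.

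## I. Introduction

The flow-level performance of a cell is governed by its *load*, the integral over the cell of the traffic divided by the data rate. Combes and Altman [1] studied the distribution of this quantity when the BSs form a Poisson point process (PPP). In their formulas, the interference produced by a BS does not depend on the state of its queue.

A BS with no users is silent, however. Each load therefore depends on the activity of the other BSs, which in turn depends on their loads. The usual way to describe this coupling is to weight the power of each BS by its activity and to solve for a fixed point [2]. In a random network this gives infinitely many equations with unbounded coefficients. Unless their solution is unique, the model does not even assign a load to the typical cell.

<u>Related work</u>:

The coupling is discussed in [1, Section III], where the expected load of the coupled Poisson network is left undetermined and the independent thinning of [3] is proposed as a substitute. For finitely many BSs, Siomina and Yuan [4] proved that the load equations have at most one solution. This belongs to the theory of standard interference functions [5]; see [6] for convergence rates.

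Błaszczyszyn, Jovanovic and Karray [7] wrote the equations for an infinite stationary network, and observed that there is a smallest and a largest solution. They asked whether the two coincide, in particular for a PPP, and called this question *spatial stability* [7, Remark 11]. They raised it again for heterogeneous networks in [8]. To our knowledge it has remained open. The finite argument examines the BS where the ratio of two solutions is largest. In an infinite network this ratio may be unbounded, and the contraction that the argument relies on may be arbitrarily weak.

For the queues themselves, the stability of finite coupled systems is studied in [2], [9]. A different infinite system, with translation invariant interference on a grid, is treated in [10].

<u>Our contribution</u>:

Our main result, Theorem 2, answers the question of [7] for positive noise and Shannon-type rates. Apart from a decay condition on the received powers, it only requires that a weighted count of the BSs within distance $r$ of the origin be $O(r^2)$. It needs no independence, no bound on the local density of BSs and no smallness of the traffic. Theorem 5 shows that the growth condition is sharp up to logarithms, and that stationarity is not enough in dimension three.

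Theorem 3 uses uniqueness to justify the equations. When interference is averaged over a large number of circuits, they give the long-run behavior of the infinite system of queues, for any file size distribution with finite mean and any initial state. Theorems 1 and 4 concern Poisson networks without shadowing. They treat, respectively, the queues on the line without any averaging, and the equations on the plane without noise.

Comparing two solutions through their ratio is a classical device for concave operators [11]. The weight function in our proof is modeled on the recurrence criterion of Nash-Williams [12]. The counterexamples borrow from [13] the idea of escaping to infinity along a thin stationary tree. On the line we use the construction of Loynes [14], and we treat saturated queues as always active, as in [9].

Section II states the equations and the assumptions. Section III checks the assumptions in standard models and describes the queues. Sections IV and V deal with line and plane networks. Section VI gives the counterexamples and Section VII concludes. The longer proofs are in the appendices.

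## II. The model

### A. The load equations

The BSs are located at distinct points $x_n$ of a Euclidean space, with finitely many in each bounded set. We write $d_{mn}=|x_m-x_n|$. BS $n$ serves a cell $\mathcal C_n$, on which the offered traffic, in bits per second, is a finite nonzero measure $\nu_n$. BSs without traffic are silent and are deleted.

When BS $m$ is fully active, it is received at $z$ with power $g_m(z)\ge0$. We assume $0<g_n<\infty$ on $\mathcal C_n$; if the path-loss is singular, the point $x_n$ is removed from the cell. The noise power is $N_0\ge0$. For a vector $p$ of activities $p_m\in[0,1]$ and for $z\in\mathcal C_n$, define

$$
I_p(z)=N_0+\sum_{m\ne n}p_m\,g_m(z),\qquad S_p(z)=\frac{g_n(z)}{I_p(z)} .
$$

The data rate at signal to interference plus noise ratio $S$ is $R(S)$, with $R(\infty)=\lim_{S\to\infty}R(S)$. The load and the resulting activity of BS $n$ are

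$$
\rho_n(p)=\int_{\mathcal C_n}\frac{\nu_n(dz)}{R(S_p(z))},\qquad T_n(p)=\min\{1,\rho_n(p)\}.
$$

The *load equations* are

$$
p=T(p). \tag{1}
$$

They are equations (26) of [7], written in terms of activities. The full-interference load of [1] is $\rho_n(\mathbf 1)$. The map $T$ preserves the coordinatewise order. Convergence of vectors is always coordinatewise.

### B. Assumptions

**Assumption 1 (Shannon-type rate).** The function $R:(0,\infty)\to(0,\infty)$ is nondecreasing, and there is $c\in(0,1)$ such that

$$
R(tS)\le t^{\theta(S)}R(S)\quad\text{for all } t\ge1,\ S>0,\qquad\text{where }\theta(S)=1-c\min(1,S).
$$

**Assumption 2 (Propagation).** There are $\eta>2$ and marks $G_n,D_n\ge1$ such that, for $m\ne n$ and $z\in\mathcal C_n$,

$$
g_m(z)\le G_m\min\Big\{g_n(z),\ \Big(\frac{d_{mn}+D_m+D_n}{d_{mn}^2}\Big)^{\eta}\Big\}.
$$

One may think of $G_m$ as a power, and of $D_m$ as the distance beyond which path-loss dominates shadowing.

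**Assumption 3 (Quadratic growth).** As $r\to\infty$, $\ \sum_{|x_n|\le r}G_nD_n^\eta=O(r^2)$.

A random network is *stationary* if the joint law of its positions, cells, traffic, powers and marks is translation invariant. We denote Palm expectation by $\mathbb E^0$. By the ergodic theorem for stationary random measures [15, Section 12.2], a stationary network on the line or the plane satisfies Assumption 3 almost surely whenever it has finite intensity and $\mathbb E^0[G_0D_0^\eta]<\infty$.

**Proposition 1.** *Under Assumptions 1–3, $\sum_{m\ne n}\sup_{\mathcal C_n}g_m<\infty$ for each $n$. If moreover $N_0>0$, each $\rho_n$ is continuous. The iterates $T^k(\mathbf 0)$ then increase to the smallest solution of (1), the iterates $T^k(\mathbf 1)$ decrease to the largest one, and both solutions have positive coordinates.*

*Proof.* Assumption 3 gives $D_m=O(|x_m|)$. The terms of the series are therefore $O(G_m|x_m|^{-\eta})$, which is summable because $\eta>2$. If $N_0>0$ and $p^k\to p$, it follows that $I_{p^k}/I_p\to1$ uniformly on $\mathcal C_n$. Assumption 1 then gives $\rho_n(p^k)\to\rho_n(p)$ in $(0,\infty]$. The rest follows from monotonicity. ∎

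## III. Propagation, data rate and traffic models

### A. Propagation

*1) Closest BS.* In the model of [1], the cells are Voronoi cells. The useful signal is $|z-x_n|^{-\eta}$, and BS $m$ interferes with power $L_m|z-x_m|^{-\eta}$, where $L_m$ is a mark. For $z\in\mathcal C_n$ we have $|z-x_m|\ge\max(|z-x_n|,d_{mn}/2)$. Hence Assumption 2 holds with $D_m=1$ and $G_m=2^\eta(1+L_m)$. The moment condition reduces to $\mathbb E^0[L_0]<\infty$.

*2) Strongest BS, with shadowing.* Let $g_m(z)=L_m(z)|z-x_m|^{-\eta_0}$ with $\eta_0>2$. The field $L_m$ includes the transmit power, the antenna pattern and the shadowing. Users join the strongest BS up to a bounded bias $\beta\ge1$, so that $g_m\le\beta g_n$ on $\mathcal C_n$.

Choose $\delta\in(0,1)$ with $\eta=\eta_0-2\delta>2$. Let $D_m\ge1$ be the smallest number such that $L_m(z)\le D_m^\delta(1+|z-x_m|)^\delta$ for all $z$. One of $x_m,x_n$ is at distance at least $d_{mn}/2$ from $z$. Therefore, on $\mathcal C_n$,

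$$
g_m\le\beta\min(g_m,g_n)\le\beta\,2^{\eta_0}\,d_{mn}^{-\eta_0}\,(d_{mn}+D_m+D_n)^{2\delta}.
$$

This gives Assumption 2 with $G_m=\beta2^{\eta_0}$.

Suppose that the supremum of $L_0$ over a unit square has Palm moments of all orders, each bounded uniformly in the square. Summing over squares gives

$$
\mathbb E^0[D_0^{\delta q}]\le C_q\sum_{k\in\mathbb Z^2}(1+|k|)^{-\delta q}<\infty\qquad(q>2/\delta),
$$

so the moment condition holds. This covers finitely many tiers of BSs with log-normal shadowing generated by continuous stationary Gaussian fields.

### B. Data rate

Assumption 1 holds whenever $SR'(S)\le\theta(S)R(S)$ for all $S$. From $\log(1+S)\ge 2S/(2+S)$ we obtain

$$
\frac{S}{1+S}\le\Big(1-\frac{\min(1,S)}4\Big)\log(1+S).
$$

The Shannon formula therefore satisfies it with $c=1/4$.

For fading or MIMO channels, take $R(S)=\mathbb E[\log(1+\xi S)]$ with $\xi>0$ integrable. Apply the last inequality at $\xi S$, and note that $\min(1,\xi S)\ge\min(1,\xi)\min(1,S)$. Since increasing functions of $\xi$ are positively correlated, the assumption holds with $c=\mathbb E[\min(1,\xi)]/4$.

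The assumption is preserved when $R$ is multiplied by a constant or capped at a maximal rate. It excludes rates that vanish below a threshold.

### C. Elastic traffic

Here $N_0>0$. Users arrive in the cells according to independent Poisson processes with intensities $\sigma^{-1}\nu_n(dz)\,dt$, and they do not move. Their file sizes are positive and i.i.d., with finite mean $\sigma$.

The bandwidth consists of $b\ge1$ circuits. Each user occupies one circuit, and the circuits are shared equally when there are more than $b$ users. If BS $n$ has $N_n(t)$ users, its activity is

$$
\alpha_n(t)=\min(N_n(t),b)/b .
$$

Interference is averaged over the circuits, so a user at $z\in\mathcal C_n$ is served at rate

$$
\frac{R(S_{\alpha(t)}(z))}{\max(N_n(t),b)} . \tag{2}
$$

For $b=1$ there is no averaging. We then have the coupled processor sharing queues of [1], [2], in which a BS transmits exactly when it has a user.

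A *trajectory* is an evolution obeying (2), from an initial state with finitely many users in each cell. Trajectories exist. Start by letting every user leave immediately, recompute each departure time from the presence of the other users, and repeat. The departure times increase, and their limits obey (2) by dominated convergence. Our results hold for all trajectories.

We write $\langle X\rangle=\limsup_{t\to\infty}t^{-1}\int_0^tX(s)\,ds$.

## IV. Line networks

A PPP on the line has gaps that cut it into almost isolated finite pieces. This allows us to treat the queues directly.

**Theorem 1.** *Consider a homogeneous PPP on the line, with Voronoi cells and $g_m(z)=|z-x_m|^{-\eta}$, $\eta>2$. Let Assumption 1 hold, with $N_0>0$ and $b=1$. Users arrive uniformly at a fixed rate, and their sizes are $\sigma$ times i.i.d. variables with a fixed law of mean one.*

*For almost every network, and every $\sigma$ outside a countable set depending on the network, there are numbers $a_n(\sigma)$ such that, almost surely, every trajectory satisfies*

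$$
\frac1t\int_0^t\alpha_n(s)\,ds\longrightarrow a_n(\sigma)\qquad\text{for all } n .
$$

The proof is in Appendix B-A. Gaps do not disconnect the plane, so plane networks need another argument.

## V. Plane networks

### A. Uniqueness of the loads

**Theorem 2.** *Let Assumptions 1–3 hold and let $N_0>0$. Then:*

*(i) The load equations have exactly one solution $p^*$.*

*(ii) For every starting vector $q$, $T^k(q)\to p^*$.*

*(iii) If $p^{(r)}$ satisfies the equations of the BSs with $|x_n|\le r$, and has arbitrary coordinates in $[0,1]$ elsewhere, then $p^{(r)}\to p^*$ as $r\to\infty$.*

The proof is in Appendix B-B. Its idea is as follows. A discrepancy between two solutions at one BS must be inherited from its interferers, so it can be traced back along a random walk on the BSs. At each step, noise and the concavity of the rate absorb a fraction of it. This fraction is small only where many BSs are gathered. A shell of unit width at radius $r$ contains on average at most of order $r$ BSs, so crossing it costs a fraction at least of order $1/r$. The sum of these fractions diverges, and no discrepancy can arrive from infinity.

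**Corollary 1.** *Consider a stationary network on the line or the plane, of finite intensity, satisfying Assumptions 1 and 2 with $\mathbb E^0[G_0D_0^\eta]<\infty$ and $N_0>0$. Multiply the traffic by a factor $a>0$. Almost surely, (1) has a unique solution for all $a$ simultaneously, and this solution is continuous in $a$. For each $a$, the load of the typical cell satisfies*

$$
\rho_0(T^k\mathbf 0)\uparrow\rho_0(p^*),\qquad\rho_0(T^k\mathbf 1)\downarrow\rho_0(p^*).
$$

*If $\mathbb E^0[\rho_0(\mathbf 1)]<\infty$, the Palm expectations of both bounds converge to $\mathbb E^0[\rho_0(p^*)]$.*

*Proof.* Assumption 3 holds almost surely and does not involve the traffic. If $a_k\to a$, every limit point of the corresponding solutions solves (1) at level $a$, by Proposition 1. Compactness and uniqueness give continuity. The remaining claims follow from Proposition 1 and dominated convergence. ∎

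The expected load in the coupled model of [1] is thus well defined, and the full-interference load is the first term of a sequence that decreases to it. By (iii), computations in a finite window converge to the same loads, whatever activities are imposed outside the window.

### B. Flow-level dynamics

**Theorem 3.** *Fix a network satisfying Assumptions 1–3, with $N_0>0$ and the traffic of Section III-C. For each $n$ there are constants $\varepsilon_n(b)$, tending to $0$ as $b\to\infty$, such that almost surely every trajectory with $b$ circuits satisfies*

$$
\big\langle\,|\alpha_n-p_n^*|\,\big\rangle\le\varepsilon_n(b).
$$

The proof is in Appendix B-C. Time tends to infinity before $b$ does, and the network is infinite throughout. The initial backlog may grow arbitrarily fast with the distance to the origin, and overloaded cells are allowed. The limit depends on the file sizes only through the offered traffic.

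### C. No thermal noise

Without noise, $p=\mathbf 0$ solves (1) whenever $R$ is unbounded. In a Poisson network this is the only ambiguity.

**Theorem 4.** *Consider a homogeneous PPP on the plane, with Voronoi cells and $g_m(z)=|z-x_m|^{-\eta}$, $\eta>2$. Let Assumption 1 hold and let $N_0=0$. Almost surely, for every positive uniform traffic density, the load equations have exactly one nonzero solution.*

The proof is in Appendix B-D.

## VI. Counterexamples

**Theorem 5.** *Let $R(S)=\log(1+S)$. There are networks of each of the following kinds that satisfy Assumption 2 with constant marks, and for which (1) has at least two solutions with positive coordinates:*

*(i) a plane network with $N_0=1$ and $O(r^2\log^2r)$ BSs within distance $r$ of the origin;*

*(ii) a stationary ergodic network of finite intensity in $\mathbb R^3$, with $N_0=1$ and interference of bounded range;*

*(iii) a stationary ergodic network of finite intensity in the plane, with $N_0=0$.*

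The proof is in Appendix B-E. The examples use blocked links and a tuned traffic level. Their purpose is to show that neither the restriction on the dimension nor the noise can be removed from Corollary 1.

## VII. Conclusion

With positive noise, Shannon-type rates and a moment condition on propagation, every stationary planar network of finite intensity has a single vector of coupled loads. The activities vary continuously with the traffic, can be approximated in finite windows, and describe the queues exactly in the limit of many circuits. We have not obtained a closed form for the expected load. We have also not settled whether the queues of a planar Poisson network forget their initial state when the number of circuits is fixed.

## Appendix A. Auxiliary results

### A. Comparison of two solutions

In Lemmas 1 and 2, Assumptions 1–3 hold, and $p\le P$ are solutions of (1) with positive coordinates such that $I_p>0$ on every cell. For $z\in\mathcal C_n$ and $m\ne n$, set

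$$
u_n=\log\frac{P_n}{p_n},\qquad \pi_m(z)=\frac{P_m\,g_m(z)}{I_P(z)},\qquad\theta_z=\theta(S_P(z)).
$$

**Lemma 1.** *For every $n$,*

$$
u_n\le\sup_{z\in\mathcal C_n}\theta_z\log\frac{I_P(z)}{I_p(z)}\le\sup_{z\in\mathcal C_n}\theta_z\sum_{m\ne n}\pi_m(z)\,u_m. \tag{3}
$$

*Consequently, $p=P$ if there are weights $V_n>0$ such that $u_n/V_n\to0$ as $|x_n|\to\infty$ and*

$$
\sup_{z\in\mathcal C_n}\theta_z\sum_{m\ne n}\pi_m(z)\frac{V_m}{V_n}<1\qquad\text{for every } n. \tag{4}
$$

*Proof.* Let $A\ge0$ be the middle term of (3). Assumption 1 gives $R(S_p)\le e^AR(S_P)$ on $\mathcal C_n$. Hence $\rho_n(P)\le e^A\rho_n(p)$, and so $P_n\le e^Ap_n$.

The numbers $\pi_m$ and $N_0/I_P$ sum to one. By Jensen's inequality,

$$
\frac{I_p}{I_P}=\frac{N_0}{I_P}+\sum_m\pi_me^{-u_m}\ge\exp\Big(-\sum_m\pi_mu_m\Big).
$$

This proves (3).

If $u\ne0$, then $u_n/V_n$ attains a positive maximum. At a maximizing index, (3) and (4) give $u_n<u_n$, a contradiction. ∎

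**Lemma 2.** *Suppose that $I_p\ge c'(1+|x_n|)^{-\eta}$ on $\mathcal C_n$ for all $n$, with $c'>0$. Then $u_n=O(\log|x_n|)$ as $|x_n|\to\infty$.*

*Proof.* Let $r=|x_n|$ be large. Let $A$ be the set of BSs joined to $n$ by a chain of BSs with steps of length at most $r^{-3}$. The ball $B(0,2r)$ contains $O(r^2)$ BSs, so no such chain leaves it. In particular $A$ is finite. Let $k\in A$ attain $U=\max_Au$.

There is a constant $K$, independent of $n$, such that on $\mathcal C_k$

$$
\sum_{m\in A\setminus\{k\}}g_m\le r^Kg_k,\qquad N_0+\sum_{m\notin A}g_m\le r^K,\qquad I_p\ge r^{-K}.
$$

The first bound uses $g_m\le G_mg_k$. For the second, consider first the BSs $m\notin A$ with $|x_m|\le4r$. They have $r^{-3}<d_{mk}\le6r$, $D_m+D_k=O(r)$ and $\sum G_m=O(r^2)$. Each of the other BSs contributes $O(G_m|x_m|^{-\eta})$, which is summable.

At points where $g_k\le1$, we get $I_P/I_p\le2r^{2K}$. At the other points of $\mathcal C_k$, we get $S_P\ge r^{-K}/2$ and $I_P/I_p\le e^U+r^{2K}$. By (3), either $U\le\log(2r^{2K})$, or

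$$
U\le\big(1-cr^{-K}/2\big)\big(U+r^{2K}e^{-U}\big).
$$

In the second case $Ue^U\le2r^{3K}/c$. In both cases $u_n\le U=O(\log r)$. ∎

### B. A radial weight

**Lemma 3.** *Let $\eta>2$, $t_m\ge1$ and $w_m\ge0$, with $\sum_{t_m\le r}w_m\le Cr^2$ for all $r\ge1$. For every $\varepsilon>0$ there is a nondecreasing function $V:[1,\infty)\to[1,\infty)$, growing at least like a positive power, such that*

$$
\sum_{m:\,t_m>t}\frac{w_m}{(1+t_m-t)^{\eta}}\Big(\frac{V(t_m)}{V(t)}-1\Big)\le\varepsilon\qquad\text{for all } t\ge1. \tag{5}
$$

*Proof.* For $\delta\in(0,1)$, define

$$
H(s)=s+\sum_{m:\,s<t_m\le2s}\frac{w_m}{(1+t_m-s)^{\eta/2}},\qquad V(t)=\exp\Big(\delta\int_1^t\frac{ds}{H(s)}\Big).
$$

Since $\eta/2>1$, we have for $r\ge1$

$$
\int_r^{2r}H(s)\,ds\le2r^2+\frac2{\eta-2}\sum_{t_m\le4r}w_m\le C'r^2 .
$$

The Cauchy–Schwarz inequality gives $\int_r^{2r}ds/H(s)\ge1/C'$. Thus $V(2r)\ge e^{\delta/C'}V(r)$, which is the required growth. Since $H(s)\ge s$, we also have $V(t')/V(t)\le(t'/t)^\delta$ for $t'\ge t$.

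Consider first the terms of (5) with $t_m\le2t$. For these $V(t_m)/V(t)\le2$, so

$$
\frac{V(t_m)}{V(t)}-1\le2\delta\int_t^{t_m}\frac{ds}{H(s)}.
$$

For $t<s<t_m$ we have $t_m\le2s$ and

$$
(1+t_m-t)^{-\eta}\le(1+s-t)^{-\eta/2}\,(1+t_m-s)^{-\eta/2}.
$$

Exchange the sum and the integral. The sum over $m$ is at most $H(s)$, so these terms contribute at most

$$
2\delta\int_t^{2t}(1+s-t)^{-\eta/2}\,ds\le\frac{4\delta}{\eta-2}.
$$

The terms with $t_m>2t$ contribute at most $2^\eta\sum_mw_mt_m^{-\eta}(t_m^\delta-1)$. This series does not depend on $t$ and converges for $\delta<\eta-2$. It tends to $0$ with $\delta$ by dominated convergence. A small enough $\delta$ gives (5). ∎

### C. Finite networks

We use the monotonicity of processor sharing networks [16]. In a finite network, adding users, enlarging files or forcing BSs to transmit can only delay departures. This follows by induction on successive arrivals and departures, because the rate (2) decreases when any population increases.

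**Lemma 4.** *Let $b=1$, $N_0>0$, and let Assumption 1 hold. Keep a finite set $F$ of BSs with their cells, and remove all others. There are constants $a_n^F$ such that, almost surely and from every initial state, the time average of $\alpha_n$ converges to $a_n^F$.*

*Proof.* Extend the arrivals to negative times, start from the empty state at time $-k$, and let $k\to\infty$. The departure times increase. Their limits define a stationary ergodic activity process $\alpha^*$. Set $a_n^F=\mathbb P[\alpha_n^*(0)=1]$.

At time $t\ge k$, any trajectory dominates the one started empty at time $t-k$. Apply the ergodic theorem and let $k\to\infty$. The lower limit of the time average of $\alpha_n$ is then at least $a_n^F$.

The upper bound is needed only on $W=\{n:a_n^F<1\}$. Let $\widehat W$ be the network of the queues in $W$, with the BSs of $F\setminus W$ forced to transmit. It dominates the original network on $W$. Under $\alpha^*$, the BSs of $F\setminus W$ are active at almost all times. Hence, by dominated convergence, the stationary limit restricted to $W$ is a trajectory of $\widehat W$.

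The events $\{\alpha_n^*(0)=0\}$, $n\in W$, have positive probability and are decreasing in the arrivals. Decreasing events of a Poisson process are positively correlated [17, Theorem 20.4], so they occur together with positive probability. The stationary trajectory of $\widehat W$ is therefore empty at arbitrarily large times. By domination, so is any trajectory of $\widehat W$ started empty.

It remains to show that $\widehat W$ empties from every initial state, since it is dominated by $\alpha^*$ from then on. Populations grow at most linearly, so $\int^\infty dt/\max(1,N_n(t))=\infty$, and every initial user eventually leaves. The trajectory is thus dominated, for some integer $k$, by the trajectory $X^k$ that starts with only $k$ dummy users in each cell, all of whom leave at time $k$.

Start $\widehat W$ empty at time $-1$. With positive probability, so many users arrive during $[-1,0]$ that at least $k$ of them remain in each cell until time $k$, whatever the later arrivals. On this event the trajectory dominates $X^k$, and it still empties almost surely. The event is independent of the arrivals that drive $X^k$. Hence $X^k$ empties almost surely, for every $k$. ∎

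## Appendix B. Proofs

### A. Proof of Theorem 1

Set $a_n(\sigma)=\sup_Fa_n^F(\sigma)$, the supremum being over finite sets $F\ni n$. This is a nondecreasing function of $\sigma$. Every trajectory dominates that of an isolated finite set started empty. By Lemma 4, the lower limit of the time average of $\alpha_n$ is at least $a_n(\sigma)$.

Fix $\delta>0$. Call a point $s$ *quiet* if $\sum_m|x_m-s|^{-\eta}\le2^{-\eta-1}\delta N_0$. A given point is quiet with positive probability. By ergodicity, there are quiet points arbitrarily far out in both directions.

Let $F\ni n$ be the set of BSs between two quiet points. If $k\in F$ and $m\notin F$, one of these points, say $s$, separates $x_k$ from $x_m$. Then

$$
g_m\le2^\eta d_{mk}^{-\eta}\le2^\eta|x_m-s|^{-\eta}\qquad\text{on }\mathcal C_k .
$$

The interference from outside $F$ is therefore at most $\delta N_0$ on the cells of $F$. By Assumption 1, it reduces rates by a factor of at most $1+\delta$.

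On $F$, the trajectory is thus dominated by that of the isolated network with all sizes multiplied by $1+\delta$. Lemma 4 gives $\langle\alpha_n\rangle\le a_n((1+\delta)\sigma)$. Let $\delta\to0$ along a sequence. The result follows whenever all the functions $a_n$ are continuous at $\sigma$, which excludes only a countable set. ∎

### B. Proof of Theorem 2

Let $p\le P$ be the extreme solutions of Proposition 1. Since $I_p\ge N_0$, Lemma 2 gives $u_n=O(\log|x_n|)$. Put

$$
t_n=|x_n|+D_n,\qquad w_n=G_nD_n^\eta .
$$

By Assumption 3, these numbers satisfy the hypothesis of Lemma 3.

Fix $n$ and $z\in\mathcal C_n$, and define

$$
\kappa(z)=\max\Big\{\frac{N_0}{I_P(z)},\ c\min(1,S_P(z))\Big\}.
$$

Since $\sum_m\pi_m=1-N_0/I_P$, we have

$$
\theta_z\sum_m\pi_m(z)\le1-\kappa(z). \tag{6}
$$

We claim that there is a constant $C_0$, depending only on $c$, $\eta$ and $N_0$, such that

$$
\pi_m(z)\le C_0\,\kappa(z)\,\frac{w_m}{(1+s)^{\eta}}\qquad\text{whenever } s=t_m-t_n>0. \tag{7}
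$$

Suppose first that $s\le2D_m$. The first bound in Assumption 2 gives $\pi_m\le\min(1,G_mS_P)\le G_m\kappa/c$. Since $1+s\le3D_m$, this proves (7).

Suppose next that $s>2D_m$. Then

$$
d_{mn}\ge|x_m|-|x_n|=s-D_m+D_n\ge\max(s/2,\ D_m+D_n).
$$

The second bound in Assumption 2 gives $g_m\le G_m(4/s)^\eta\le6^\eta G_m(1+s)^{-\eta}$. Since $\pi_m\le g_m/I_P\le\kappa g_m/N_0$, this proves (7) again.

Take $V$ from Lemma 3 with $\varepsilon=1/(2C_0)$, and set $V_n=V(t_n)$. The BSs with $t_m\le t_n$ have $V_m\le V_n$. By (5), (6) and (7),

$$
\theta_z\sum_m\pi_m(z)\frac{V_m}{V_n}\le1-\kappa(z)+\sum_{t_m>t_n}\pi_m(z)\Big(\frac{V_m}{V_n}-1\Big)\le1-\frac{\kappa(z)}2 .
$$

By Proposition 1, $I_P$ is bounded on $\mathcal C_n$. Hence $\inf_{\mathcal C_n}\kappa>0$, and (4) holds. Moreover $u_n/V_n\to0$, because $V$ grows at least like a power. Lemma 1 gives $p=P$, which is (i).

Statement (ii) follows from $T^k\mathbf 0\le T^kq\le T^k\mathbf 1$. For (iii), the vectors $p^{(r)}$ lie in a compact product space, and by Proposition 1 all their limit points solve (1). ∎

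### C. Proof of Theorem 3

Here $o(1)$ denotes a deterministic bound that tends to $0$ as $b\to\infty$ and holds almost surely for all trajectories. Call a vector $q$ an *upper bound* if $\langle(\alpha_n-q_n)^+\rangle=o(1)$ for each $n$. Call it a *lower bound* if $\langle(q_n-\alpha_n)^+\rangle=o(1)$ for each $n$.

Clearly $\mathbf 1$ is an upper bound and $\mathbf 0$ is a lower bound. By Theorem 2(ii), it suffices to show that $T$ preserves both properties.

Fix $n$, write $N=N_n$, and measure time in units of $b$. The arrival intensity becomes $b\nu_n/\sigma$. A user is served at rate $\phi R(S_\alpha)$, where $\phi=\min(1,b/N)$. Note that $\phi N=b\alpha_n$.

*A reference queue.* Given a vector $q'$, assign to each arriving user $j$, located at $z_j$, a nominal duration equal to its size divided by $R(S_{q'}(z_j))$. We use the following notation:

- $y_j(t)$ is the part of the nominal duration that has not yet elapsed, with $y_j=0$ for initial users;
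- $v_j(t)$ is the true residual size divided by $R(S_{q'}(z_j))$;
- $Y(t)$ is the number of users with $y_j(t)>0$.

Thus $v_j=y_j$ at the arrival of $j$. The process $Y$ is an M/G/$\infty$ queue that does not depend on the trajectory. If $\rho'=\rho_n(q')$ is finite, its stationary law is Poisson with mean $b\rho'$. By ergodicity,

$$
\langle|Y/b-\rho'|\rangle\le\sqrt{\rho'/b}. \tag{8}
$$

*Upper bounds.* Let $q$ be an upper bound. Take a finite set $F$ and $\delta>0$. Set $q'_m=\min(1,q_m+\delta)$ on $F$ and $q'_m=1$ elsewhere. Let $E$ be the set of times at which $\alpha\le q'$ fails. Markov's inequality gives $\langle\mathbf 1_E\rangle=o(1)$.

We show that $\langle(\alpha_n-T_n(q'))^+\rangle=o(1)$. We may assume $\rho'<1$. Consider

$$
\Delta=\sum_j(v_j-y_j)^+ ,
$$

which is finite, nonnegative and locally absolutely continuous.

Outside $E$, a present user contributes at most $1-\phi$ to the derivative $\Delta'$ if $y_j>0$, and at most $-\phi$ if $y_j=0$. Departed users contribute nothing. Hence $\Delta'\le\min(Y,N)-b\alpha_n$ outside $E$. On $E$ we have $\Delta'\le Y$. Considering separately the cases $N\le b$ and $N>b$, we obtain at almost all times

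$$
\Delta'\le-(b\alpha_n-Y)^++(Y-b)^++2b\,\mathbf 1_E .
$$

Integrating, and using $\Delta\ge0$, gives

$$
\langle(\alpha_n-Y/b)^+\rangle\le\langle(Y/b-1)^+\rangle+2\langle\mathbf 1_E\rangle .
$$

With (8), this proves the claim. As $F$ increases to the whole network and $\delta\to0$, we have $T_n(q')\to T_n(q)$ by Proposition 1. Thus $T(q)$ is an upper bound.

*Lower bounds.* Let $q$ be a lower bound. Set $q'_m=(q_m-\delta)^+$ on $F$ and $q'_m=0$ elsewhere. Let $E$ now be the set of times at which $\alpha\ge q'$ fails. Again $\langle\mathbf 1_E\rangle=o(1)$. If $\rho'=\infty$, restrict the reference queue to a part of the cell with finite load greater than one, and call that load $\rho'$.

Let $K=\sup_{\mathcal C_n}I_{\mathbf 1}/N_0<\infty$. By Assumption 1, each $v_j$ decreases at rate at most $K\phi$. Outside $E$ it decreases at rate at most one. Consider now

$$
\Delta=\sum_j(y_j-v_j)^+ .
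$$

The present users contribute at most $Kb\,\mathbf 1_E$ to $\Delta'$. At least $(Y-N)^+$ departed users have $y_j>0$, and each of them contributes $-1$. Hence

$$
\langle(Y-N)^+\rangle\le Kb\,\langle\mathbf 1_E\rangle .
$$

Since $(\min(1,\rho')-\alpha_n)^+\le(\rho'-N/b)^+$, inequality (8) gives $\langle(T_n(q')-\alpha_n)^+\rangle=o(1)$. Letting $q'\to q$ shows that $T(q)$ is a lower bound. ∎

### D. Proof of Theorem 4

Assumptions 2 and 3 hold almost surely by Section III-A. By the Borel–Cantelli lemma, there is almost surely a constant $C$ such that, for every $z$:

- some BS lies within distance $C\log(3+|z|)$ of $z$;
- the unit disc centered at $z$ contains at most $C\log(3+|z|)$ BSs.

Fix such a realization and a traffic density. Write $\Lambda=\log(3+|x_n|)>1$. Below, $K$ denotes constants that do not depend on $n$ and may change from line to line. The two properties give

$$
\mathcal C_n\subset B(x_n,\Lambda^K),\qquad\sum_m(1+d_{mn})^{-\beta}\le\Lambda^K\quad\text{for each fixed }\beta>2. \tag{9}
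$$

Consequently, for $z\in\mathcal C_n$,

$$
\frac1{S_{\mathbf 1}(z)}\le\sum_{m\ne n}\min\Big\{1,\Big(\frac{2|z-x_n|}{d_{mn}}\Big)^\eta\Big\}\le\Lambda^K. \tag{10}
$$

Thus $\rho_n(\mathbf 1)<\infty$, and $T$ is continuous by dominated convergence. The limit $P$ of $T^k\mathbf 1$ solves (1) and dominates every vector $q$ with $q\le T(q)$.

*A lower bound on $I_P$.* Take two unit discs on opposite sides of $x_n$, at distance $C'\Lambda$ from it. If the constant $C'$ is large, no cell meets both discs, and $\mathcal C_n$ meets neither. Each disc meets at most $\Lambda^K$ cells. We therefore find two distinct BSs $i,j\ne n$, within distance $\Lambda^K$ of $x_n$, whose cells have area at least $\Lambda^{-K}$.

On at least half of the area of $\mathcal C_i$, the distance to $x_i$ is at least $\Lambda^{-K}$, so that $g_j/g_i\ge\Lambda^{-K}$. The same holds with $i$ and $j$ exchanged.

Let $q$ equal $s\in(0,1]$ at $i$ and $j$, and $0$ elsewhere. Assumption 1 gives $R(S)\le R(1)S^{1-c}$ for $S\ge1$. Hence $\rho_i(q)$ and $\rho_j(q)$ are at least $\Lambda^{-K}s^{1-c}$. For $s=\Lambda^{-K/c}$ we obtain $q\le T(q)$, and so $q\le P$. Thus $P\ne\mathbf 0$, and

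$$
I_P\ge\Lambda^{-K}\quad\text{on }\mathcal C_n. \tag{11}
$$

*Uniqueness.* Let $p\le P$ be a nonzero solution. All received powers are positive, so all coordinates of $p$ are positive. Fix two BSs. At least one of them interferes with any given cell, so $I_p\ge c'(1+|x_n|)^{-\eta}$ on $\mathcal C_n$. Lemma 2 gives $u_n=O(\log|x_n|)$.

Take $\delta=\min(1,\eta-2)/2$ and $V_n=(A+|x_n|)^\delta$, with $A\ge1$. Then $V_m/V_n\le1+d_{mn}^\delta/V_n$. By (9) and (11),

$$
\sum_m\pi_m(z)\,d_{mn}^\delta\le1+\Lambda^K\sum_{d_{mn}>1}d_{mn}^{\delta-\eta}\le\Lambda^K .
$$

By (10), $\theta_z\le1-\Lambda^{-K}$. The left side of (4) is therefore at most

$$
1-\Lambda^{-K}+\Lambda^K(A+|x_n|)^{-\delta},
$$

where $K$ does not depend on $A$. For $A$ large this is less than one for all $n$. Lemma 1 gives $p=P$. ∎

### E. Proof of Theorem 5

Let $f(y)=1/\log(1+1/y)$. Then $y\le f(y)\le y+1/2$ and $f(y/2)\ge f(y)/2$.

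*The common construction.* Take a set of lattice points with a parent map $v\mapsto v'$. Take integers $1\le M_v\le M_{v'}$ such that, for every $v$,

$$
\Sigma_v=\frac1{M_{v'}}+\frac1{M_{v''}}+\cdots<\infty .
$$

Place $M_v$ BSs in the interior of the unit cube at $v$, according to a fixed rule. Give them disjoint cells in that cube, each of volume $1/f(N_0+M_{v'})\le1/M_v$, with unit traffic density. In such a cell, the serving BS and the BSs of the cube $v'$ are all received with power $\gamma_v$. No other BS is received.

When $N_0=1$, parents will be lattice neighbors, and we take $\gamma_v=1$. When $N_0=0$, we take $\gamma_v=(2+|v-v'|)^{-\eta}$. In both cases Assumption 2 holds with constant marks.

For vectors that are constant on each cube, (1) reads

$$
p_v=\frac{f(N_0+M_{v'}\,p_{v'})}{f(N_0+M_{v'})}.
$$

The vector $\mathbf 1$ is a solution. The right side is at most $\min(1,\,p_{v'}+2/M_{v'})$, and it is at least $1/2$ when $p_{v'}\ge1/2$. Therefore the iterates starting from

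$$
q_v=\min(1,\ 1/2+2\Sigma_v)
$$

decrease to a solution lying between $1/2$ and $q$. Since $\Sigma_v\to0$ along each line of ancestors, this solution differs from $\mathbf 1$.

*(i)* Use the points $(k,0)$, $k\ge1$, with parent $(k+1,0)$ and $M_k=\lceil k\log^2(k+1)\rceil$.

*(ii)* Let $\xi_1,\xi_2,\xi_3$ be independent uniform 2-adic integers. For $v\in\mathbb Z^3$, let $e_i(v)$ be the 2-adic valuation of $v_i+\xi_i$, and let $L(v)$ be the median of the three valuations. Obtain $v'$ by adding one to the first coordinate whose valuation is smallest. Set $M_v=3^{L(v)}$.

The two coordinates left unchanged have valuation at least $L(v)$, so $L(v')\ge L(v)$. While $L=k$, only coordinates of valuation at most $k$ move, and each of them reaches a larger valuation in fewer than $2^{k+1}$ moves. A line of ancestors thus spends at most $3\cdot2^{k+1}$ steps at level $k$. This gives $\Sigma_v<\infty$.

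Moreover $\mathbb P[L(v)\ge k]\le3\cdot4^{-k}$, so $\mathbb E[M_v]<\infty$. Integer translations act ergodically on $(\xi_1,\xi_2,\xi_3)$. After an independent uniform shift in the unit cube, the network is stationary and ergodic, with finite intensity.

*(iii)* Use the same valuations on $\mathbb Z^2$. Set $L(v)=\min(e_1(v),e_2(v))$ and $M_v=3^{L(v)}$. Let $v'$ be the unique lattice point of $v+[0,2^{L(v)+1})^2$ at which both valuations exceed $L(v)$. Then $M_{v'}\ge3M_v$, so $\Sigma_v<\infty$. Also $\mathbb P[L(v)\ge k]=4^{-k}$, so $\mathbb E[M_v]<\infty$. A uniform shift completes the construction. ∎
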